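\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short convergence proof for restarted subgradient descent on a growing basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McMeel and Parpas minimise a convex function with an uncertain parameter by
running a restarted subgradient method on a growing chaos expansion. Their main
theorem asserts that one outer loop reaches accuracy $3\varepsilon$ once the
basis is large enough. We give a short analysis that measures all iterates
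against one fixed threshold, which reduces the theorem to a scalar recursion.
For exact subgradients this proves the theorem with its original constants. For
noisy subgradients we show that the printed statement is false. The same
recursion then proves corrected statements, in expectation and in probability,
whose stage lengths have the best possible order in $\varepsilon$ for this
algorithm.
\end{abstract}

\section{Introduction}
Subgradient descent is a basic tool for nonsmooth convex minimisation. When the
objective $f(x,\theta)$ involves a random parameter $\theta\sim\pi$, its
minimiser is a function $x^*(\theta)$, and it is expensive to solve a new
problem for each sample. One example is the convex relaxation of a minimum cut
problem with uncertain edge weights.

McMeel and Parpas \cite{MP} expand $x(\theta)$ in a basis of $L^2_\pi$ and apply
the restarted subgradient method of Yang and Lin \cite{YL} to the coefficients,
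adding basis functions along the way. Their main result
\cite[Theorem 4.2]{MP} says that, once the truncation error is at most
$\varepsilon$, accuracy $3\varepsilon$ is reached after $K$ stages of $t$ steps,
where
\begin{equation}\label{eq:original}
 K=\Big\lceil\log_\alpha\frac{\varepsilon_0}{\varepsilon}\Big\rceil,
 \qquad t\ge\frac{\alpha^2(G^2+V^2)}{\rho^2}.
\end{equation}
Here $\varepsilon_0$ bounds the optimality gap, $\alpha$ is the ratio of
successive step sizes, $G$ bounds the subgradients, $V^2$ bounds the variance of
their estimates, and $\rho$ is a lower bound for the slope on the
$\varepsilon$-level sets.

\subsection{Our Contributions}
The argument in \cite{MP} first treats a fixed basis, by an induction with two
cases, and then repeats the induction with a target that moves as the basis
grows. We fix one threshold $c$ for the whole loop and follow the amount by
which the mean objective exceeds $c$. Enlarging the basis does not change this
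amount. The results are as follows.
\begin{itemize}
\item For exact subgradients we prove the theorem with the parameters
\eqref{eq:original} (Theorem \ref{thm:main}(a)). The proof consists of one
geometric lemma and one telescoping sum. It needs no fixed level theorem, no
case distinction in the induction, no comparison of consecutive levels and no
Lagrange multiplier theorem.
\item With noise, the printed theorem cannot be proved, because it is false. In
a one-dimensional example, its expected error stays bounded away from zero and
its success probability tends to zero as $\varepsilon\to0$
(Proposition \ref{prop:noise}).
\item The same proof covers every noisy oracle allowed in \cite{MP} if $t$ is
increased. A factor $\varepsilon_0/\varepsilon$ suffices in expectation. A
logarithmic factor, with a few extra stages, suffices for any fixed success
probability (Theorem \ref{thm:main}(b),(c)). The example shows that both orders
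are necessary.
\end{itemize}

\subsection{Previous Work}
Growing chaos expansions were used for stochastic approximation in \cite{CFGS}
and for strongly convex gradient descent in \cite{MP0}. We know of no analysis
of the nonsmooth algorithm other than \cite{MP}. The closest proof is that of
\cite[Theorem 3]{YL}, for a fixed space and exact subgradients. It combines an
error bound obtained from a Lagrange multiplier, a quoted regret bound, and the
two-case induction adopted in \cite{MP}.

Our ingredients are classical, and the simplification lies in how they are
combined. Lemma \ref{lem:bound} is the error bound of \cite[Lemma 1]{YL},
stated for all higher thresholds; see \cite{AC} for the general theory. We prove
it by following Moreau's proximal path \cite{Mo}, much as \cite{BNPS} follows
the subgradient flow. Truncating a function at a threshold is a standard device,
used for example in \cite[Lemma 2.5]{DIL} and \cite{BCCP}. The recursion for the
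squared distance to a target set is also standard \cite{Go,JM}.

For noisy subgradients, Xu, Lin and Yang \cite{XLY} obtain fast rates by
confining each stage to a shrinking region. They also note that an expectation
bound in an earlier workshop paper of theirs was erroneous. Davis, Drusvyatskiy
and Charisopoulos \cite[Theorem 3.2]{DDC} apply Markov's inequality after each
stage, and we borrow this for part (c). Rare large noise values, as in our
counterexample, are used for last-iterate lower bounds in \cite{BCCP}.

\section{Preliminaries}
Norms and inner products are those of $L^2_\pi$. Let $f(\cdot,\theta)$ be
convex, and let $x\mapsto f(x(\cdot),\cdot)$ be Lipschitz for the $L^2_\pi$
norms. We minimise the convex function
\[
 J(x)=\E_\pi f(x(\theta),\theta)
\]
over a closed convex set $\Omega\subseteq L^2_\pi$, and write $J^*$ for its
minimum. Let $H_m$ be the span of the first $m$ elements of an orthonormal basis
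$B_1,B_2,\dots$, and let $\Omega_m=\Omega\cap H_m$. As in \cite{MP}, the minimum
$J_m^*$ of $J$ on $\Omega_m$ is assumed to be attained. It is nonincreasing in
the \emph{level} $m$.

Write $\partial_mJ(x)\subseteq H_m$ for the subdifferential of $J|_{H_m}$. This
is the set of truncated subgradients of \cite{MP}.\footnote{Integrating the
pointwise subgradient inequality gives one inclusion. Conversely, a subgradient
of $J|_{H_m}$ extends by Hahn--Banach to a subgradient $g$ of $J$. Testing $g$
on functions equal to a rational vector on a measurable set, and to $x$
elsewhere, shows that $g(\theta)$ is a pointwise subgradient almost everywhere.}
The normal cone at $x\in\Omega_m$ is
\[
 \mathcal N_m(x)=\{n\in H_m:\langle n,y-x\rangle\le0
 \text{ for all }y\in\Omega_m\}.
\]
This is the cone of the feasible set, as in \cite{YL}, on which the proofs in
\cite{MP} rely. We use the first order optimality condition
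\cite[Theorems 23.8 and 27.4]{Ro} in the following form. If $\lambda>0$,
$x\in H_m$, and $z$ minimises $\lambda J(y)+\frac12\|y-x\|^2$ over
$y\in\Omega_m$, then
\begin{equation}\label{eq:opt}
 (x-z)/\lambda\in\partial_mJ(z)+\mathcal N_m(z).
\end{equation}

\begin{definition}
The $\varepsilon$-level set and its least first order residual are
\begin{align*}
 \mathcal L_{\varepsilon,m}&=\{z\in\Omega_m:J(z)-J_m^*=\varepsilon\},\\
 \rho_{\varepsilon,m}&=\inf\{\|p\|:z\in\mathcal L_{\varepsilon,m},\
 p\in\partial_mJ(z)+\mathcal N_m(z)\},
\end{align*}
with $\inf\emptyset=\infty$. A point $x\in\Omega$ is \emph{$\varepsilon$-accurate}
if $J(x)-J^*\le\varepsilon$.
\end{definition}

In \cite{MP}, gaps in function value are written sometimes as $\pi$-means and
sometimes as $\pi$-norms. The proofs there bound the mean, and so do ours.
Hypotheses stated in the norm are also covered. Norm bounds on gaps imply mean
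bounds, and Appendix \ref{app:lemma} treats level sets defined by the norm.
Example \ref{ex:norm} shows that the conclusion cannot be read in the norm.

\section{Algorithm Formulation}
An outer loop of \cite[Algorithm 3]{MP} takes $\alpha>1$, positive integers $t$
and $K$, levels $m_1\le\dots\le m_K$, and a point $u_0\in\Omega_{m_1}$. Set
\[
 S=G^2+V^2,\qquad \varepsilon_k=\varepsilon_0\alpha^{-k},
 \qquad \eta_k=\varepsilon_k/S .
\]
For $k=1,\dots,K$, stage $k$ starts at $x^0=u_{k-1}$ and computes
\[
 x^{j+1}=\Pi_{\Omega_{m_k}}(x^j-\eta_kg'_j)\quad(0\le j<t),
 \qquad u_k=\frac1t\sum_{j=1}^tx^j .
\]
Here $\Pi$ is the nearest point projection, and $g'_j\in H_{m_k}$ estimates a
truncated subgradient at $x^j$. The output $u_K$ starts the next outer loop, in
which the step size is reset and the levels continue to grow.

\section{Generic Convergence}
We work under the assumption of \cite{MP}.

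\begin{assumption}\label{ass}
We have $J-J^*\le\varepsilon_0$ on $\Omega$. Conditionally on the past, each
estimate in stage $k$ satisfies
\[
 g_j:=\E g'_j\in\partial_{m_k}J(x^j),\qquad
 \E\|g'_j\|^2\le\|g_j\|^2+V^2\le G^2+V^2 .
\]
\end{assumption}
We call the subgradients \emph{exact} if $g'_j=g_j$. This is the case when
$V=0$.

\subsection{A Fixed Level Error Bound}
The residual on one level set controls the distance to every higher sublevel
set. The proof is in Appendix \ref{app:lemma}. We write $a_+=\max\{a,0\}$.

\begin{lemma}\label{lem:bound}
Let $\varepsilon>0$, $0<\rho\le\rho_{\varepsilon,m}$ and
$c\ge J_m^*+\varepsilon$. Then every $x\in\Omega_m$ satisfies
\[
 \dist\big(x,\{y\in\Omega_m:J(y)\le c\}\big)\le (J(x)-c)_+/\rho .
\]
\end{lemma}

\subsection{Overall Convergence Rate}
The argument has three steps.
\begin{enumerate}
\item The threshold $c=J_M^*+\varepsilon$ is admissible in Lemma
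\ref{lem:bound} at all levels $m\ge M$ simultaneously.
\item A telescoping sum bounds the expected value of
$s_k=(J(u_k)-c)_+/\varepsilon_k$ by a weighted average of $1$ and $s_{k-1}$,
provided $s_{k-1}$ is not too large.
\item Since $s_0\le1$, the bound $1$ propagates to the last stage.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds, $0<\varepsilon<\varepsilon_0$, and
$J_M^*-J^*\le\varepsilon$. Consider any outer loop in which all $m_k\ge M$, for
instance the first one. Let $0<\rho\le\min_k\rho_{\varepsilon,m_k}$ and
\[
 t\ge\kappa\,\frac{\alpha^2(G^2+V^2)}{\rho^2}.
\]
\begin{enumerate}
\item[(a)] If the subgradients are exact, $\kappa=1$ and
$K=\lceil\log_\alpha(\varepsilon_0/\varepsilon)\rceil$, then
$J(u_K)-J^*\le3\varepsilon$.
\item[(b)] If $\kappa=\varepsilon_0/\varepsilon$ and
$K=\lceil\log_\alpha(\varepsilon_0/\varepsilon)\rceil$, then
$\E J(u_K)-J^*\le3\varepsilon$.
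\item[(c)] If $\kappa\ge1$ and
$K\ge\log_\alpha(\kappa\varepsilon_0/\varepsilon)$, then
$J(u_K)-J^*\le3\varepsilon$ with probability at least $1-K/\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. For failure probability
$\delta\le1/2$ in (c), take $\kappa=K/\delta$. For fixed $\alpha$, this allows
$K=O(\log(\varepsilon_0/(\delta\varepsilon)))$.

The statement in \cite{MP} calls the truncation error $\varepsilon_1$, and its
proof takes $\varepsilon_1\le\varepsilon$. For general $\varepsilon_1$ our proof
gives $2\varepsilon+\varepsilon_1$ in place of $3\varepsilon$. It uses only that
the spaces $H_m$ are nested and finite-dimensional. It therefore also applies to
piecewise constant functions on any given sequence of refining partitions, as in
\cite[Section 5.3]{MP}.

\section{Counterexamples}
\subsection{Noisy Subgradients}
The induction in \cite[Appendix A.2]{MP} controls the expected gap, but the next
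stage requires the expected square of the gap. The following result, proved in
Appendix \ref{app:noise}, shows that this step cannot be repaired.

\begin{proposition}\label{prop:noise}
For every integer $t\ge1$ there is a problem satisfying Assumption \ref{ass},
with $G=V=\varepsilon_0=1$, $J_m^*=J^*=0$ and $\rho_{\varepsilon,m}=1$ for all
$m$ and all $\varepsilon\in(0,1)$, that has the following property. If
$\alpha=2$, $\varepsilon\le1/(40t)$ and $K\ge\log_2(1/\varepsilon)$, then from
any starting point
\[
 \E J(u_K)\ge\frac1{5000\,t},\qquad
 \Prob\big(J(u_K)\le3\varepsilon\big)\le
 \exp\Big(-\frac1{500\,t}\log_2\frac1{40t\varepsilon}\Big).
\]
\end{proposition}

For these problems \eqref{eq:original} allows $t=8$ for every $\varepsilon$. At
$\varepsilon=10^{-6}$ the expected error is then at least $25\varepsilon$, and
the success probability tends to zero as $\varepsilon\to0$. Thus Theorems 4.1
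and 4.2 of \cite{MP} both fail with noise.

More generally, expected accuracy $3\varepsilon$ requires
$t\ge1/(15000\,\varepsilon)$, which matches the order in (b). Success
probability $1-\delta\ge1/2$ requires $t\ge\varepsilon^{-1/2}/40$ or
$t\ge\log_2(1/\varepsilon)/(2000\,\delta)$, because $1-\delta\ge e^{-2\delta}$.
This matches the order in (c) as $\varepsilon\to0$.

\subsection{Accuracy in the $\pi$-Norm}
Even for exact subgradients, accuracy has to be measured by the mean.

\begin{example}\label{ex:norm}
Let $\pi$ be uniform on $[0,1]$, let $\varepsilon<1/15$ and $r=\varepsilon/4$,
and set
\[
 B_1=r^{-1}\mathbf 1_{[0,r^2]},\qquad f(x,\theta)=B_1(\theta)|x|,\qquad
 \Omega=\{sB_1:|s|\le r\}.
\]
The gap at $sB_1$ has mean $|s|$ and norm $|s|/r$. With either definition of the
level sets we may take $G=\varepsilon_0=\rho=1$, $V=0$, $\alpha=2$, $t=5$, and
$K$ as in \eqref{eq:original}. Every step size exceeds $2r$, so the iterates
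started at $s=r$ alternate between the two endpoints. Each stage returns
$s=\pm r/5$, where the gap has norm $1/5>3\varepsilon$.
\end{example}

\section{Conclusion}
Once the iterates are measured against a single threshold, the growth of the
basis needs no separate analysis. One recursion gives the theorem of McMeel and
Parpas for exact subgradients, and the stage lengths needed with noise. For this
algorithm, a linear rate in expectation is not available under a variance bound
alone.

\appendix
\section{Proof for Lemma \ref{lem:bound}}\label{app:lemma}
\begin{proof}
We may assume $J(x)>c$. For $\lambda\ge0$, let $z_\lambda$ be the unique
minimiser of $\lambda J(y)+\frac12\|y-x\|^2$ over $\Omega_m$, so that $z_0=x$.
Comparison with a level $m$ optimum $w$ gives
\[
 \lambda\big(J(z_\lambda)-J_m^*\big)+\tfrac12\|z_\lambda-x\|^2
 \le\tfrac12\|w-x\|^2 .
\]
Hence the path is bounded, and $J(z_\lambda)\to J_m^*$ as $\lambda\to\infty$. It
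is continuous, since any limit point of $z_\mu$ as $\mu\to\lambda$ solves the
problem defining $z_\lambda$. So some $z=z_\lambda$ with $\lambda>0$ lies in
$\mathcal L_{\varepsilon,m}$. By \eqref{eq:opt}, the vector $p=(x-z)/\lambda$
belongs to $\partial_mJ(z)+\mathcal N_m(z)$, and therefore
\[
 J(x)-J(z)\ge\langle p,x-z\rangle=\|p\|\,\|x-z\|\ge\rho\|x-z\| .
\]
As $J(z)\le c$, the number $\tau=(J(x)-c)/(J(x)-J(z))$ lies in $(0,1]$. The
point $x+\tau(z-x)$ has value at most $c$ by convexity, and its distance from
$x$ is at most $(J(x)-c)/\rho$.
\end{proof}

The proof also applies if $\mathcal L_{\varepsilon,m}$ is defined by
$\psi(z)=\varepsilon$, where $\psi(z)=\|f(z(\cdot),\cdot)-f_m^*\|$ and, as in
\cite{MP}, $f_m^*(\theta)$ denotes the function value at the level $m$ optima.
Indeed, $\psi$ is continuous, vanishes at those optima, and is at least
$J-J_m^*$. So the path again meets the level set, at a point with $J(z)\le c$.

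\section{Proof for Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Put
\[
 c=J_M^*+\varepsilon,\qquad h=(J-c)_+,\qquad s_k=h(u_k)/\varepsilon_k .
\]
The function $h$ is convex and at most $\varepsilon_0$ on $\Omega$. In
particular $s_0\le1$. Also
\begin{equation}\label{eq:final}
 J(u_K)-J^*\le2\varepsilon+\varepsilon_Ks_K .
\end{equation}

Fix a stage $k$, and let $\E_k$ denote expectation given everything before it.
Let $D(x)$ be the distance from $x$ to $\{y\in\Omega_{m_k}:J(y)\le c\}$. The
point $y$ of this set nearest to $x^j$ satisfies
$\langle g_j,x^j-y\rangle\ge J(x^j)-J(y)\ge h(x^j)$. The projection is
nonexpansive and fixes $y$, so
\[
 \E_kD(x^{j+1})^2\le\E_k\|x^j-y-\eta_kg'_j\|^2
 \le\E_kD(x^j)^2-2\eta_k\E_kh(x^j)+\eta_k^2S .
\]
Sum over $j=0,\dots,t$, where $x^{t+1}$ is one extra step taken only in the
analysis. By convexity of $h$,
\[
 2\eta_k\big(h(u_{k-1})+t\,\E_kh(u_k)\big)\le D(u_{k-1})^2+(t+1)\eta_k^2S .
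\]
Since $u_{k-1}\in\Omega_{m_k}$ and $c\ge J^*_{m_k}+\varepsilon$, Lemma
\ref{lem:bound} gives $D(u_{k-1})\le\alpha\varepsilon_ks_{k-1}/\rho$. Divide by
$\eta_k\varepsilon_k=\eta_k^2S=\varepsilon_k^2/S$ and use
$\alpha^2S/\rho^2\le t/\kappa$ to obtain
\[
 2\alpha s_{k-1}+2t\,\E_ks_k\le\frac t\kappa\,s_{k-1}^2+t+1 .
\]
With $\beta=(t-1)/(2t)\in[0,1)$, it follows that
\begin{equation}\label{eq:rec}
 \E_ks_k\le(1-\beta)+\beta s_{k-1}\qquad\text{whenever }s_{k-1}\le\kappa .
\end{equation}

(a) For exact subgradients, all of the above holds without expectations. So
$s_{k-1}\le1$ implies $s_k\le1$. Hence $s_K\le1$, and \eqref{eq:final} gives the
result because $\varepsilon_K\le\varepsilon$.

(b) We always have
$s_{k-1}\le\varepsilon_0/\varepsilon_{k-1}\le\alpha^{K-1}<\kappa$. So
\eqref{eq:rec} gives $\E s_K\le1$, and we take expectations in
\eqref{eq:final}.

(c) Let $A_k$ be the event that $s_i\le\kappa$ for all $0\le i<k$. It is
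determined before stage $k$ and is contained in $A_{k-1}$. So \eqref{eq:rec}
gives $\E[s_k\mathbf 1_{A_k}]\le1$ by induction. By Markov's inequality,
$\Prob(A_k\cap\{s_k>\kappa\})\le1/\kappa$. Summing over $k=1,\dots,K$ shows
that $s_K\le\kappa$ with probability at least $1-K/\kappa$. Now use
\eqref{eq:final} and $\kappa\varepsilon_K\le\varepsilon$.
\end{proof}

\section{Proof for Proposition \ref{prop:noise}}\label{app:noise}
\begin{proof}
Take $B_1\equiv1$ and $f(x,\theta)=x$, and let $\Omega$ consist of the constant
functions with values in $[0,1]$. Then $\Omega_m=\Omega$ and $J(x)=x$. At
$x\in(0,1)$ the subgradient is $B_1$ and the normal cone is orthogonal to it, so
$\rho_{\varepsilon,m}=1$.

Put $a=10t+1$ and $q=1/(1+a^2)$. Each query returns $g'=1+v$ with an independent
$v$, equal to $-a$ with probability $q$ and to $1/a$ otherwise. Then $\E v=0$
and $\E v^2=1$, so Assumption \ref{ass} holds with $G=V=\varepsilon_0=1$. The
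step sizes are $\eta_k=2^{-k-1}$.

Let $\ell_k=t2^{-k}$. Since $g'\le2$, the steps of stage $k$ move left by at
most $\ell_k$ in total. Hence $u_k\ge u_{k-1}-\ell_k$, and summing over the
later stages gives $u_K\ge u_k-\ell_k$.

Consider a stage with $5t\le2^k\le1/(4\varepsilon)$, so that $k\le K$ and
$3\varepsilon<\ell_k\le1/5$. Let $E_k$ be the event that $v=-a$ in one of its
first $n=\lceil t/2\rceil$ steps. Such a step lands at or above
$\min\{1,10t\eta_k\}=5\ell_k$. At least half of the averaged iterates are then
at least $4\ell_k$. So on $E_k$ we have $u_k\ge2\ell_k$ and
$u_K\ge\ell_k>3\varepsilon$.

The events $E_k$ are independent. Since $nq\le1$ and $1+a^2\le122t^2$,
\[
 \Prob(E_k)=1-(1-q)^n\ge\frac{nq}2\ge\frac1{500\,t}.
\]
The least $k$ with $2^k\ge5t$ has $2^k<10t\le1/(4\varepsilon)$ and
$\ell_k>1/10$, which gives the bound on the expectation. There are at least
$\log_2(1/(40t\varepsilon))$ stages in the range considered, and
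$u_K\le3\varepsilon$ requires all their events $E_k$ to fail. This gives the
bound on the probability.
\end{proof}

\end{document}
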